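\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A Force-Balance Proof of Linearized Observability for a Bar Tethered to Dual UAVs Subject to Constant Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two drones carry a bar on cables, one would like to recover the pose of the bar from the odometry of the drones alone.
Xu \emph{et al.} studied this problem for taut cables and constant disturbances, linearizing at steady flight.
Their symbolic rank computations show that the system is observable, under unspecified mild conditions, if at most two of four disturbance types are unknown, and that it is unobservable otherwise.
Can this be seen without forming the observability matrices?
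We give a short proof by hand that covers all sixteen disturbance combinations of the same linearized model.
An unobservable state is static, and it is determined by three force offsets that sum to zero.
What remains is a dimension count and one $3\times3$ determinant.
The proof recovers every reported rank and identifies the mild conditions exactly.
If neither cable is parallel to the bar, they hold whenever the internal force is nonnegative, and for generic cable lengths when it is negative.
With three or more unknown types, the pose itself is shown to be unobservable at every taut equilibrium.
An example shows that the mild conditions cannot be dropped.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A pair of unmanned aerial vehicles (UAVs) can control both the position and the direction of a suspended bar \cite{pereira}.
Sensors on the bar are inconvenient, so it is natural to infer its pose from the motion of the drones.
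The obstacle is that an unknown force can imitate a displacement of the load.
A designer therefore needs to know which disturbances can be estimated together with the pose, and in which formations.

\subsection{Related Works}
For a point mass carried by two robots, the rank condition for a linearized model is checked in \cite{xie}.
For a bar, quasi-static force balance is used in \cite{xuforce} to separate thrust uncertainty from cable force.
The closest work is that of Xu \emph{et al.} \cite{xu}, to whom the model and the result reproved here are due.
They augment the bar dynamics with four types of constant disturbances and linearize at steady flight.
The observability matrix of the resulting $24$-state system is found to have rank $19$ by symbolic computation in Matlab, and the rank test is repeated for each smaller combination.
We know of no other proof.
The computation does not explain the ranks, and the conditions under which they hold are not stated.

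In terms of method, the reduction to steady states is a standard idea.
It comes from the eigenvector test \cite{hautus} and is routine in offset-free predictive control, where it also bounds the number of identifiable constant disturbances by the number of outputs \cite{muske,pannocchia}.
Our first step is an instance of this idea, proved directly.
The sign of the internal force in the bar, which enters our determinant, is already known to govern closed-loop stability under admittance control \cite{tognon,gabellieri}.
None of these results is needed in the proof.

\subsection{Contributions}
All statements concern the linearized model of \cite{xu}, with taut cables and constant disturbances.
\begin{itemize}
\item The sixteen symbolic rank tests are replaced by one elementary argument.
If three explicit scalars are nonzero, the rank for a set $S$ of unknown disturbance types is $\min\{12+3|S|,\,18+\epsilon\}$.
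Here $\epsilon=1$ if $S$ contains the rotational disturbance, and $\epsilon=0$ otherwise.
\item Nonvanishing of these scalars is shown to be necessary and sufficient for all combinations of at most two types to be observable.
It holds, in particular, if neither cable is parallel to the bar and the internal force is nonnegative.
\item For three or more types, some unobservable state is shown to displace the bar.
This does not follow from rank deficiency alone.
\end{itemize}

\section{Problem Formulation}
This section recalls the reduced model of \cite{xu}, its disturbances, and its outputs.

\subsection{Nominal Model}
\begin{table}[!ht]\footnotesize
\renewcommand\arraystretch{1.3}
\caption{Nomenclature}\label{tab:symbols}
\centering
\begin{tabular}{ll}
\hline
\textbf{Symbols} & \textbf{Meaning}\\
\hline
$m_0,J_0>0$ & mass and rotational inertia of the bar\\
$\bm p_0,\bm v_0$ & position and velocity of its center of mass\\
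$\bm q_0,\bm\omega_0$ & its unit direction and angular velocity\\
$\rho_i>0$ & distance from the center of mass to attachment point $i$\\
$r_1,r_2,L$ & $r_1=\rho_1$, $r_2=-\rho_2$, $L=\rho_1+\rho_2$\\
$l_i>0$, $\bm q_i$ & length of cable $i$, its unit direction from drone to bar\\
$\bm\mu_i$ & force of cable $i$ on drone $i$\\
$m_i,\bm p_i,\bm v_i,\bm u_i$ & mass, position, velocity, and commanded thrust of drone $i$\\
$g\bm e_3$ & gravitational acceleration\\
\hline
\end{tabular}
\end{table}
The notation is listed in Table~\ref{tab:symbols}.
The cables are massless and taut, so $\bm\mu_i\ne\bm0$ and $\bm q_i=\bm\mu_i/\|\bm\mu_i\|$ for $i=1,2$.
Cable $i$ applies the force $-\bm\mu_i$ to the bar at the point $\bm p_0+r_i\bm q_0$.

\subsection{Disturbance Analysis}
There are four disturbance types.
A force $\bm d_{\bm p_0}$ acts on the bar, and forces $\bm d_{\bm p_1},\bm d_{\bm p_2}$ act on the drones.
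A rotational disturbance $\bm d_{\bm q_0}\perp\bm q_0$ applies the torque $\bm q_0\times\bm d_{\bm q_0}$ to the bar.
Newton's law for drone $i$ gives $\bm\mu_i=\bm u_i^{tot}-\bm d_{\bm p_i}$, where $\bm u_i^{tot}=m_i\dot{\bm v}_i-\bm u_i-m_ig\bm e_3$ is regarded as a known input, as in \cite{xu}.
The bar obeys
\begin{equation}\label{model}
\begin{aligned}
\dot{\bm p}_0&=\bm v_0, & m_0\dot{\bm v}_0&=m_0g\bm e_3+\bm d_{\bm p_0}-\bm\mu_1-\bm\mu_2,\\
\dot{\bm q}_0&=\bm\omega_0\times\bm q_0, & J_0\dot{\bm\omega}_0&=\bm q_0\times(\bm d_{\bm q_0}-r_1\bm\mu_1-r_2\bm\mu_2).
\end{aligned}
\end{equation}

\begin{ass}\label{ass}
The disturbances are constant.
Those in a set $S\subseteq\{\bm d_{\bm p_0},\bm d_{\bm p_1},\bm d_{\bm p_2},\bm d_{\bm q_0}\}$ are unknown and are appended to the state.
The others are known, for instance zero.
\end{ass}

Let $k$ be the number of forces $\bm d_{\bm p_j}$ in $S$.
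Let $\epsilon=1$ if $\bm d_{\bm q_0}\in S$, and $\epsilon=0$ otherwise.
Then $|S|=k+\epsilon$, and the state has dimension $12+3|S|$.

\subsection{Problem Statement}
The outputs are the drone positions
\begin{equation}\label{outputs}
\bm p_i=\bm p_0+r_i\bm q_0-l_i\frac{\bm\mu_i}{\|\bm\mu_i\|},\qquad i=1,2,
\end{equation}
together with the constraint functions $\bm q_0^\top\bm q_0$, $\bm q_0^\top\bm\omega_0$ and, if $\epsilon=1$, $\bm q_0^\top\bm d_{\bm q_0}$.
Let $(\bm A,\bm C)$ be the linearization at steady flight.
Let $\mathcal O$ be its observability matrix, with block rows $\bm C,\bm C\bm A,\bm C\bm A^2,\dots$, and put $\mathcal N=\ker\mathcal O$.
The system is observable if $\mathcal N=\{\bm0\}$.
The pose is observable if the offsets of $\bm p_0$ and $\bm q_0$ vanish on $\mathcal N$.
The problem is to decide both properties, and to find the rank of $\mathcal O$, for every $S$.

\section{Observability Analysis}
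In this section we linearize the model and compute $\mathcal N$ in four steps.
The outcome, collected in Theorem~\ref{main}, is that generically two unknown disturbance types can be observed, while three never can.

\subsection{Model Fundamentals}
At an equilibrium, marked by the subscript $e$, the bar translates uniformly with $\bm\omega_{0e}=\bm0$ and constant nonzero cable forces.
Write $\bm q=\bm q_{0e}$.
The torque in \eqref{model} vanishes, so
\begin{equation}\label{internal}
\bm d_{\bm q_0,e}-r_1\bm\mu_{1e}-r_2\bm\mu_{2e}=n_0\bm q
\end{equation}
for a scalar $n_0$.
This is the internal-force parameter of \cite{xu}.
It is positive when the cables pull the ends of the bar apart.

Let $\bm p,\bm v,\bm\xi,\bm\omega,\bm\tau,\bm d_j$ be the offsets of $\bm p_0,\bm v_0,\bm q_0,\bm\omega_0,\bm d_{\bm q_0},\bm d_{\bm p_j}$.
The offset of a known disturbance is zero.
Known inputs do not affect linear observability, so we set their offsets to zero as well.
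The offset of $\bm\mu_i$ is then $-\bm d_i$.
Define
\[
\bm s=r_1\bm d_1+r_2\bm d_2,\qquad \bm P_i=\bm I_3-\bm q_{ie}\bm q_{ie}^\top,\qquad c_i=l_i/\|\bm\mu_{ie}\|>0.
\]
By \eqref{model} and \eqref{internal}, the system $\dot{\bm x}=\bm A\bm x$ is
\begin{equation}\label{lin}
\dot{\bm p}=\bm v,\qquad m_0\dot{\bm v}=\bm d_0+\bm d_1+\bm d_2,\qquad
\dot{\bm\xi}=\bm\omega\times\bm q,\qquad J_0\dot{\bm\omega}=\bm q\times(\bm\tau+\bm s-n_0\bm\xi),
\end{equation}
with $\bm\tau$ and the $\bm d_j$ constant.
The derivative of $\bm\mu/\|\bm\mu\|$ at $\bm\mu_{ie}$ is $\bm P_i/\|\bm\mu_{ie}\|$.
Hence, after dropping a factor $2$ from the first constraint, $\bm C\bm x$ consists of
\begin{equation}\label{linout}
\bm y_i=\bm p+r_i\bm\xi+c_i\bm P_i\bm d_i\ \ (i=1,2),\qquad \bm q^\top\bm\xi,\qquad \bm q^\top\bm\omega,\qquad
\bm q^\top\bm\tau+\bm d_{\bm q_0,e}^\top\bm\xi\ \ (\text{if }\epsilon=1).
\end{equation}
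This is the pair $(\bm A,\bm C)$ tested in \cite{xu}.

\subsection{Linearized Observability Analysis}

\subsubsection{Unobservable states are static}
Suppose that $\bm C\bm x=\bm C\bm A\bm x=\bm C\bm A^2\bm x=\bm0$.
Thus, along \eqref{lin}, the outputs and their first two derivatives vanish at time zero.
The $\bm d_i$ are constant, so
\[
\dot{\bm p}+r_i\dot{\bm\xi}=\ddot{\bm p}+r_i\ddot{\bm\xi}=\bm0,\qquad i=1,2.
\]
Since $r_1\neq r_2$, we get $\bm v=\dot{\bm v}=\bm0$ and $\bm\omega\times\bm q=\dot{\bm\omega}\times\bm q=\bm0$.
Also $\bm q^\top\bm\omega=\bm q^\top\dot{\bm\omega}=0$, so $\bm\omega=\dot{\bm\omega}=\bm0$.
Therefore $\bm A\bm x=\bm0$.
Conversely, $\bm A\bm x=\bm0$ and $\bm C\bm x=\bm0$ imply $\mathcal O\bm x=\bm0$.
Hence
\begin{equation}\label{static}
\mathcal N=\ker\bm A\cap\ker\bm C,
\end{equation}
and the rows $\bm C,\bm C\bm A,\bm C\bm A^2$ already have the rank of $\mathcal O$.

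\subsubsection{The force offsets determine the state}
By \eqref{static}, a state in $\mathcal N$ has $\bm v=\bm\omega=\bm0$, and its force offsets lie in
\[
\mathcal D=\{(\bm d_0,\bm d_1,\bm d_2):\ \bm d_0+\bm d_1+\bm d_2=\bm0,\ \ \bm d_j=\bm0\text{ if }\bm d_{\bm p_j}\notin S\}.
\]
The equations $\bm y_1=\bm y_2=\bm0$ are equivalent to
\begin{equation}\label{pose}
\bm\xi=(c_2\bm P_2\bm d_2-c_1\bm P_1\bm d_1)/L,\qquad \bm p=-r_1\bm\xi-c_1\bm P_1\bm d_1.
\end{equation}
If $\epsilon=1$, the equation $\dot{\bm\omega}=\bm0$ fixes the part of $\bm\tau$ normal to $\bm q$, and the last output fixes the part along $\bm q$.
These equations determine $\bm\tau$ and impose nothing else.
If $\epsilon=0$, then $\bm\tau=\bm0$ and $\dot{\bm\omega}=\bm0$ is a constraint.
So $\mathcal N$ is isomorphic to the subspace of $\mathcal D$ defined by
\begin{equation}\label{conditions}
\bm q^\top\bm\xi=0,\qquad\text{and, if }\epsilon=0,\qquad \bm q\times(\bm s-n_0\bm\xi)=\bm0,
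\end{equation}
with $\bm\xi$ given by \eqref{pose}.
These are $3-2\epsilon$ scalar linear conditions.
If $k\le1$, then $\mathcal D=\{\bm0\}$ and the system is observable.
If $k\ge2$, then $\dim\mathcal D=3(k-1)$, and so
\begin{equation}\label{count}
\dim\mathcal N\ \ge\ 3(k-1)-(3-2\epsilon),
\end{equation}
with equality exactly when the conditions are independent on $\mathcal D$.

\subsubsection{Two unknown forces}
Let $k=2$, with unknown forces $\bm d_{\bm p_i}$ and $\bm d_{\bm p_j}$.
The two offsets are opposite, and $\bm s$ is a coordinate on $\mathcal D$.
Indeed, for $ij=01,02,12$ we have $\bm d_1=\bm s/\rho_1$, $\bm d_2=-\bm s/\rho_2$, and $\bm d_1=-\bm d_2=\bm s/L$, respectively.
Then \eqref{pose} becomes $\bm\xi=-\bm W\bm s$, where $\bm W=\bm W_{ij}$ is one of the positive semidefinite matrices
\begin{equation}\label{W}
\bm W_{01}=\frac{c_1\bm P_1}{L\rho_1},\qquad
\bm W_{02}=\frac{c_2\bm P_2}{L\rho_2},\qquad
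\bm W_{12}=\frac{c_1\bm P_1+c_2\bm P_2}{L^2}.
\end{equation}
Write $\bm W=(w_{ab})$ in an orthonormal basis whose first vector is $\bm q$.
The three conditions in \eqref{conditions} read
\[
(\bm W\bm s)_1=0,\qquad s_2+n_0(\bm W\bm s)_2=0,\qquad s_3+n_0(\bm W\bm s)_3=0,
\]
and only the first is present if $\epsilon=1$.
Expanding by linearity in the last two rows, the determinant of these three equations is
\begin{equation}\label{chi}
\chi_{ij}=w_{11}+n_0\big[(w_{11}w_{22}-w_{12}^2)+(w_{11}w_{33}-w_{13}^2)\big]+n_0^2\det\bm W.
\end{equation}
Thus $\{\bm d_{\bm p_i},\bm d_{\bm p_j}\}$ is observable if and only if $\chi_{ij}\ne0$.
In that case the conditions are independent for both values of $\epsilon$.
We call the equilibrium \emph{regular} if $\chi_{01}\chi_{02}\chi_{12}\ne0$.

Suppose that neither cable is parallel to the bar.
Then $w_{11}=\bm q^\top\bm W\bm q>0$, because $\bm q^\top\bm P_i\bm q=\|\bm q\times\bm q_{ie}\|^2>0$.
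The other coefficients in \eqref{chi} are sums of principal minors of $\bm W$, so they are nonnegative.
Hence $n_0\ge0$ implies regularity.
For $n_0<0$, multiply both cable lengths by $t>0$.
This leaves the equilibrium forces and directions unchanged and replaces $\bm W$ by $t\bm W$.
Each $\chi_{ij}/t$ is then a polynomial in $t$ with positive constant term.
The three degrees are at most $1,1,2$, since $\det\bm P_i=0$.
So regularity fails for at most four values of $t$.

\subsubsection{Counting}
For $k=3$, the space $\mathcal D$ contains the spaces just considered.
Conditions that are independent on a subspace are independent on the whole space.
At a regular equilibrium, \eqref{count} is therefore an equality for all $k\ge2$, and
\[
\operatorname{rank}\mathcal O=12+3(k+\epsilon)-3(k-1)+(3-2\epsilon)=18+\epsilon.
\]
For $k\le1$ the rank is $12+3|S|$, which is at most $18+\epsilon$.

Finally, let $|S|\ge3$, at any equilibrium.
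A state in $\mathcal N$ with $\bm p=\bm\xi=\bm0$ has $\bm P_i\bm d_i=\bm0$ by \eqref{linout}, so $\bm d_i$ is a multiple of $\bm q_{ie}$ for $i=1,2$.
If $k=3$, such states form a space of dimension at most $2$, whereas $\dim\mathcal N\ge3$ by \eqref{count}.
If $k=2$, one of $\bm d_1,\bm d_2$ determines the state, so that dimension is at most $1$.
Here $\epsilon=1$, and \eqref{count} gives $\dim\mathcal N\ge2$.
In both cases some state in $\mathcal N$ has a nonzero pose offset.

This completes the proof of the following theorem.

\begin{thm}\label{main}
Under Assumption~\ref{ass}, linearize \eqref{model}--\eqref{outputs} at a steady flight with nonzero cable forces.
\begin{enumerate}
\item If $S$ contains at most one of the three forces, the system is observable.
If $S=\{\bm d_{\bm p_i},\bm d_{\bm p_j}\}$, it is observable if and only if $\chi_{ij}\neq0$.
Hence all combinations with $|S|\le2$ are observable if and only if the equilibrium is regular.
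\item If $|S|\ge3$, neither the system nor the pose is observable.
\item At a regular equilibrium,
\[
\operatorname{rank}\mathcal O=\min\{12+3|S|,\ 18+\epsilon\},
\]
and this rank is attained by the rows $\bm C,\bm C\bm A,\bm C\bm A^2$.
\item Suppose that neither cable is parallel to the bar.
If $n_0\ge0$, the equilibrium is regular.
If $n_0<0$, it is regular for all but at most four common scalings of the cable lengths.
\end{enumerate}
\end{thm}

The sixteen combinations are displayed in Table~\ref{tab:ranks}.
By the last part of the theorem these are the generic ranks.
They agree with every entry computed in \cite{xu}.

\begin{table}[!ht]
\renewcommand\arraystretch{1.3}
\centering
\caption{Observability at a regular equilibrium}\label{tab:ranks}
\begin{tabular}{lccccc}
\hline
Unknown disturbances & State dim & $\dim\mathcal D$ & $\dim\mathcal N$ & Rank & Observable\\
\hline
none & 12 & 0 & 0 & 12 & Yes\\
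any single type & 15 & 0 & 0 & 15 & Yes\\
one force and $\bm d_{\bm q_0}$ & 18 & 0 & 0 & 18 & Yes\\
two forces & 18 & 3 & 0 & 18 & Yes\\
two forces and $\bm d_{\bm q_0}$ & 21 & 3 & 2 & 19 & No\\
three forces & 21 & 6 & 3 & 18 & No\\
all four types & 24 & 6 & 5 & 19 & No\\
\hline
\end{tabular}
\end{table}

\begin{rem}
Like the analysis in \cite{xu}, Theorem~\ref{main} concerns the linearization at steady flight.
It makes no claim about information gained during maneuvers, or about the convergence of a particular filter.
\end{rem}

\section{Case Study}
This section evaluates \eqref{chi} for a level bar and exhibits a formation that is not regular.
It is not needed for the proof.

\subsection{Level Hover}
Let $\bm q=\bm e_1$, $\rho_1=\rho_2=\rho$, and $\bm d_{\bm p_0,e}=\bm d_{\bm q_0,e}=\bm0$.
Let both cables lean outward by an angle $\phi$ with $|\phi|<\pi/2$, so that $\bm q_{ie}=[(-1)^i\sin\phi,\,0,\,\cos\phi]^\top$.
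Both tensions equal $T=m_0g/(2\cos\phi)$, and $n_0=2\rho T\sin\phi$.
Substitution in \eqref{chi} gives
\begin{align*}
\chi_{0i}&=\frac{l_i\cos^2\phi}{2\rho^2T}\Big(1+\frac{l_i\sin\phi}{\rho}\Big),\qquad i=1,2,\\
\chi_{12}&=\frac{\cos^2\phi}{4\rho^2T}\Big(1+\frac{(l_1+l_2)\sin\phi}{2\rho}\Big)\Big(l_1+l_2+\frac{2l_1l_2\sin^3\phi}{\rho}\Big).
\end{align*}
All three are positive if $\rho+l_i\sin\phi>0$ for $i=1,2$, because then also $\rho+l_i\sin^3\phi>0$.
Thus the hover is regular whenever each drone stays on its own side of the center of the bar.
This includes the formation with vertical cables commanded in the point-stabilization test of \cite{xu}.

\subsection{Loss of Observability}
Take $\rho=1$, $l_1=2$, $l_2=1$, and $\phi=-\pi/6$.
The cables do not meet, and drone $1$ is directly above the center of the bar.
Here $n_0=-T$ and $\chi_{01}=0$.
For $S=\{\bm d_{\bm p_0},\bm d_{\bm p_1}\}$, the state
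\[
\bm p=\bm\xi=\bm e_2,\qquad \bm v=\bm\omega=\bm0,\qquad \bm d_0=-\bm d_1=T\bm e_2
\]
annihilates the right-hand sides of \eqref{lin} and all the outputs \eqref{linout}.
To first order, the bar can be turned about its second attachment point without any change in the measurements.
Two unknown types can therefore hide the pose, even though neither cable is parallel to the bar.

\section{Conclusion}
For the two-drone-bar system with taut cables and constant disturbances, linearized at steady flight, the observability result of \cite{xu} follows from statics.
One unknown force cannot balance itself, so it is always detected.
Two unknown forces leave three parameters, which three linear conditions eliminate exactly when the determinant \eqref{chi} is nonzero.
Any further unknown type adds parameters or removes conditions, and the pose is lost.

\begin{thebibliography}{9}

\bibitem{pereira}
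P.~O. Pereira and D.~V. Dimarogonas, ``Pose stabilization of a bar tethered to two aerial vehicles,'' \emph{Automatica}, vol.~112, 108695, 2020.

\bibitem{xie}
H.~Xie, X.~Cai, and P.~Chirarattananon, ``Towards cooperative transport of a suspended payload via two aerial robots with inertial sensing,'' arXiv:2007.14880, 2020.

\bibitem{xuforce}
L.~Xu, H.~Lu, J.~Wang, H.~Oh, X.-G. Guo, and L.~Guo, ``Force-coordination control for aerial collaborative transportation based on lumped disturbance separation and estimation,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~60, no.~5, pp.~6037--6049, 2024.

\bibitem{xu}
L.~Xu, D.~Fan, J.~Wang, W.~Li, H.~Lu, and J.~Qiao, ``Observability analysis and composite disturbance filtering for a bar tethered to dual UAVs subject to multi-source disturbances,'' arXiv:2512.09377, 2025.

\bibitem{hautus}
M.~L.~J. Hautus, ``Controllability and observability conditions of linear autonomous systems,'' \emph{Indag. Math.}, vol.~31, pp.~443--448, 1969.

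\bibitem{muske}
K.~R. Muske and T.~A. Badgwell, ``Disturbance modeling for offset-free linear model predictive control,'' \emph{J. Process Control}, vol.~12, no.~5, pp.~617--632, 2002.

\bibitem{pannocchia}
G.~Pannocchia and J.~B. Rawlings, ``Disturbance models for offset-free model-predictive control,'' \emph{AIChE J.}, vol.~49, no.~2, pp.~426--437, 2003.

\bibitem{tognon}
M.~Tognon, C.~Gabellieri, L.~Pallottino, and A.~Franchi, ``Aerial co-manipulation with cables: The role of internal force for equilibria, stability, and passivity,'' \emph{IEEE Robot. Autom. Lett.}, vol.~3, no.~3, pp.~2577--2583, 2018.

\bibitem{gabellieri}
C.~Gabellieri, M.~Tognon, D.~Sanalitro, and A.~Franchi, ``Equilibria, stability, and sensitivity for the aerial suspended beam robotic system subject to parameter uncertainty,'' arXiv:2302.07031, 2023.

\end{thebibliography}

\end{document}
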